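# A SHORT PROOF OF THE REGRET BOUND FOR CONSTRAINED MDPS WITH HARD STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proved a high-probability regret bound for Aggressive Online Gradient Descent (AOGD) in constrained MDPs whose interaction ends when a budget $B=Tb$ is exceeded. We give a short proof of that theorem for the same algorithm, confidence sets and step size. One supermartingale, built from the concave function $t-t^2$, handles reward estimation, cost estimation and observation noise. The inner loop of AOGD acts as an approximate projection, so the textbook analysis of gradient descent handles the multiplier. The proof also gives a smaller bound: the term $H^2S\sqrt{AT}$ becomes $H^{3/2}S\sqrt{AT}$, and the term $vH^3S^2A/b$ disappears.

## 1 INTRODUCTION

A constrained Markov decision process (CMDP) asks a learner to collect reward over $T$ episodes of $H$ steps while limiting its cost (Efroni et al., 2020). When the limit is a hard budget, an error in estimating cost becomes lost reward, because overspending removes later episodes.

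**The Model.** We work in the hard-stopping model of Anonymous (2027), which we call *the source*. It has $S$ states, $A$ actions and a budget of $b$ per episode on average. The learner has no null action and cannot skip episodes, and it may be that every policy overspends. The main theorem of the source, its Theorem 5.1, bounds the regret of AOGD with high probability by

$$\widetilde O\left(H^2S\sqrt{AT}+vHS\sqrt{\frac{AT}{b}}+H^{3/2}\sqrt{\frac Tb}+\frac{vH^3S^2A}{b}+\frac{H^2}{b}\right),\tag{1}$$

where $v\le H$ is the per-episode value of a linear programming benchmark.

**Our Results.** We prove this theorem in a stronger form with explicit constants. Three observations shorten the argument.

1. For $\varphi(t)=t-t^2$, Jensen's inequality nearly holds when its two sides use different laws from one Bernstein confidence set. This lets us compare the algorithm's forecasts directly with realized episode totals. We need no total-variance identity, occupancy measures or separate noise bounds.
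2. The inner loop approximately projects the multiplier toward the unknown interval $[0,v/b]$. Its iterations need not be counted.
3. The analysis may stop once the *forecast* costs add up to $B$. The squared gradients are then bounded deterministically.

We use no lemma of the source. The outside tools are LP duality, backward induction, and the inequalities of Hoeffding–Azuma, Freedman and Ville. The source's lower bound and non-stationary extension are separate results that we do not treat.

## 2 RELATED WORK

**CBwK.** The case $H=1$ is a contextual bandit with knapsacks (Agrawal et al., 2016). Small budgets are studied by Chzhen et al. (2023) and Guo and Liu (2025). Our dual analysis uses the telescoping argument of Zinkevich (2003). Comparing with the zero multiplier when time runs out, and with a large one when the budget does, is standard (Agrawal and Devanur, 2016; Balseiro et al., 2023).

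**CMDPs.** Optimistic planning under constraints appears in Efroni et al. (2020) and Brantley et al. (2020). The closest work is the source, which contains the only earlier proof of (1) that we know. We keep and reprove several of its ideas: the union bound for the confidence sets, the two consequences of the sign test, and the bound on squared gradients by spending. Table 1 shows what changes.

Table 1: The two proofs. Each column uses its own paper's numbering.

| Task | Source | This paper |
|---|---|---|
| Benchmark conversion | B.1 | B.1 |
| Validity of confidence sets | B.2, B.5, part of B.4 | B.2 |
| Comparing two plausible laws | B.6 | B.3 |
| Reward error, cost error, visit counts, expected spending, noise | reward envelope with A.1; B.3, B.4, B.7, B.8, B.9, B.10 | B.4, applied twice in B.5 |
| Multiplier updates | B.11, B.12, B.13 | B.6 |

**Variance-sensitive analysis.** The source follows the total-variance method, as in Azar et al. (2017). Zhang et al. (2021) bound variances by telescoping squared values. Lee and Oh (2025) separate the variance from the $1/n$ term and cancel it with a quadratic function of the value; this is the nearest precedent for our use of $\varphi$. Lemma B.3 is related to the Hellinger-type comparisons of means in Foster and Krishnamurthy (2021), K. Wang et al. (2024) and Z. Wang et al. (2024). The use of $\log(1+t)\ge t-t^2$ in a product potential is familiar from Cesa-Bianchi et al. (2007). Our contribution on the statistical side is to combine these devices into one supermartingale along the realized trajectory.

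## 3 PRELIMINARIES

A *row* is a triple $i=(h,s,a)$ of stage, state and action. A visit to row $i$ produces a reward and a cost in $[0,1]$ and a next state. Conditionally on the past, these have mean $r_i$, mean $c_i$ and law $p_i$. They may be dependent.

We treat the draw of the initial state as stage $0$. It visits one extra row, called $0$, from a dummy state $s_0$. This row has zero reward and cost, and $p_0=\mu$ is the initial law. There are $HSA+1$ rows, and an episode visits each at most once.

Let $\Pi$ be the set of deterministic Markov policies. A *kernel* $q=(q_i)$ assigns a next-state law to each row. For $\pi\in\Pi$ and numbers $x=(x_i)$ with $x_0=0$, define

$$V_{H+1}=0,\qquad V_h(s)=x_i+q_i\cdot V_{h+1},\qquad V(\pi,q,x)=V_0(s_0),\tag{2}$$

where $i$ is the row that $\pi$ selects at stage $h$ in state $s$. The true expected totals are $R(\pi)=V(\pi,p,r)$ and $C(\pi)=V(\pi,p,c)$.

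The budget is $B=Tb$ with $0<b\le H$. An attempted episode $k$ runs to completion, with total reward $G_k^r$ and total cost $G_k^c$. The interaction ends after episode $T$, or after the first episode that takes cumulative cost above $B$. Such a crossing episode forfeits its reward. Let $N\le T$ be the number of attempted episodes and $\mathsf{Rew}_T$ the reward kept.

Let $\mathrm{OPT}_{\rm HS}$ be the largest expected kept reward of a strategy that knows the model. Set

$$v=\max\Big\{\sum_\pi\omega_\pi R(\pi):\ \omega\ge0,\ \sum_\pi\omega_\pi\le1,\ \sum_\pi\omega_\pi C(\pi)\le b\Big\},\tag{3}$$

$$\mathrm{Reg}_{\rm LP}=Tv-\mathsf{Rew}_T,\qquad \mathrm{Reg}_{\rm HS}=\mathrm{OPT}_{\rm HS}-\mathsf{Rew}_T.$$

We write $t_+=\max\{t,0\}$ and $n\vee1=\max\{n,1\}$. The symbol $\widetilde O$ suppresses only logarithms of $S,A,H,T,1/\delta$.

## 4 ALGORITHM

We restate the source's algorithm, using the multiplier $\lambda=Z/U$ in place of its queue $Z$. Before episode $k$, past data determine upper reward estimates $r_k^+$, lower cost estimates $c_k^-$, and two sets of kernels $\mathcal P_k^{\rm J}\subseteq\mathcal P_k$. Appendix A defines them.

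**Lagrange multiplier.** The multiplier takes gradient steps of size $1/U$, driven by the lower cost forecast

$$\underline C_k=\min_{q\in\mathcal P_k}V(\pi_k,q,c_k^-)\in[0,H].\tag{4}$$

**Joint backward planning.** At price $\lambda\ge0$, the planner computes

$$J_k(\lambda)=\max_{\pi\in\Pi,\ q\in\mathcal P_k^{\rm J}}V(\pi,q,r_k^+-\lambda c_k^-).\tag{5}$$

> **Algorithm 1** AOGD (Anonymous, 2027)
>
> Start with $\lambda=0$. For $k=1,\dots,T$:
> 1. While $J_k(\lambda)<0$, replace $\lambda$ by $(\lambda-b/U)_+$.
> 2. Put $\lambda_k=\lambda$, and let $(\pi_k,q_k)$ attain $J_k(\lambda_k)$.
> 3. Run $\pi_k$. If cumulative cost now exceeds $B$, stop.
> 4. Put $\lambda=(\lambda_k+(\underline C_k-b)/U)_+$.

Step 1 is finite since $J_k(0)\ge0$.

## 5 REGRET UPPER BOUND GUARANTEES

One quantity measures the whole cost of learning the model. For $\delta\in(0,1)$, put

$$\ell=\log(256HS^2AT/\delta),\qquad K=41HS^2A\ell^2 .$$

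**Theorem 5.1 (Stationary regret upper bound).** *Run Algorithm 1 with $U=b\sqrt{2Tb/H+2[1+\log(8/\delta)]}$. With probability at least $1-\delta$,*

$$\max\{\mathrm{Reg}_{\rm LP},\mathrm{Reg}_{\rm HS}\}\le 6H\sqrt{KT}+5v\sqrt{\frac{HKT}{b}}+\frac{3H^2U}{b^2}.\tag{6}$$

The three terms pay for reward forecasts, cost forecasts and multiplier updates. Substituting $K$ and $U$ turns the right side into

$$\widetilde O\left(H^{3/2}S\sqrt{AT}+vHS\sqrt{\frac{AT}{b}}+H^{3/2}\sqrt{\frac Tb}+\frac{H^2}{b}\right).$$

Each term is at most the corresponding term of (1). The source's theorem therefore follows for all values of the parameters.

### 5.1 PROOF SKETCH

Let $\overline R_k=V(\pi_k,q_k,r_k^+)$ be the planner's reward forecast.

**1. Forecasts and outcomes (Lemma B.4).** Let $m_k$ be a forecast of an episode total $G_k$, computed in a plausible model. For fixed $\eta>0$, with high probability,

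$$\sum_{k\le n}m_k\ge(1-4\eta H)\sum_{k\le n}G_k-K/\eta\qquad\text{for all }n\le N.$$

Applied to cost, this shows that the budget is crossed only after forecast spending reaches $B-5\sqrt{HKB}$. Applied to one minus the reward, it shows that realized reward trails $\sum_k\overline R_k$ by at most $6H\sqrt{KT}$.

**2. Stopping and dual updates (Lemma B.6).** The inner loop rejects only prices that are at least $v/b$. Hence the usual gradient descent bound holds against each $u\in[0,v/b]$. Up to that bound,

$$\sum_{k\le n}\overline R_k\ge nv+u\sum_{k\le n}(\underline C_k-b).$$

If time runs out, we take $u=0$ and the right side is $Tv$. Otherwise we take $u=v/b$, and it equals $v/b$ times forecast spending, which is nearly $Tv$. Appendix B contains the complete argument.

## 6 CONCLUSION

The regret guarantee for AOGD follows from valid confidence sets, one supermartingale and the standard gradient descent inequality. This route also saves a factor $\sqrt H$ in the reward term and removes the largest additive term. It leaves open the $\sqrt S$ gap to the source's lower bound.

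## A CONFIDENCE CONSTRUCTION AND BACKWARD INDUCTION

### A.1 CONFIDENCE SETS USED BY THE PLANNER

These are the source's sets, written in row notation. Put $\varepsilon=\delta/8$ and

$$\ell_{\rm H}=\log\frac{32SAHT}{\varepsilon},\qquad \ell_{\rm B}=\log\frac{12HS^2AT}{\varepsilon},$$

$$\kappa_0=\log\frac{2^S\cdot16T}{\varepsilon},\qquad \kappa_i=\log\frac{2^S\cdot16SAHT}{\varepsilon}\quad(i\ne0).$$

Note that $\ell_{\rm H},\ell_{\rm B}\le\ell$. Let $n=n_{k,i}$ count the visits to row $i$ before episode $k$, and let $\hat r,\hat c,\hat p$ be the averages over those visits. For $n\ge1$, define

$$\mathsf{CI}_n(z)=\Big\{y\in[0,1]:\ |z-y|\le\sqrt{2y\ell_{\rm B}/n}+2\ell_{\rm B}/(3n)\Big\},$$

$$r^+_{k,i}=\min\Big\{1,\ \hat r+\sqrt{\ell_{\rm H}/(2n)}\Big\},\qquad c^-_{k,i}=\min\mathsf{CI}_n(\hat c),$$

$$\mathcal P_{k,i}=\{\text{laws }q:\ q(s)\in\mathsf{CI}_n(\hat p(s))\text{ for all }s\},$$

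$$\mathcal P^{\rm J}_{k,i}=\Big\{q\in\mathcal P_{k,i}:\ \|q-\hat p\|_1\le\sqrt{2\kappa_i/n}\Big\}.$$

For $n=0$, take $\mathsf{CI}_0=[0,1]$, $r^+_{k,i}=1$ and $c^-_{k,i}=0$, and let both sets contain every law. Row $0$ always has $r^+_{k,0}=c^-_{k,0}=0$. Finally, $\mathcal P_k=\prod_i\mathcal P_{k,i}$ and $\mathcal P_k^{\rm J}=\prod_i\mathcal P^{\rm J}_{k,i}$.

### A.2 BACKWARD INDUCTION

Both kernel sets are products of nonempty compact sets. Problems (4) and (5) are therefore solved by optimizing each row of (2), from stage $H$ down to stage $0$. These are the recursions that the source runs. Ties are broken by any fixed measurable rule.

Since $V$ is linear in its last argument and $q_k\in\mathcal P_k$,

$$J_k(\lambda_k)=\overline R_k-\lambda_kV(\pi_k,q_k,c_k^-)\le\overline R_k-\lambda_k\underline C_k.\tag{A.1}$$

## B PROOF OF THE STATIONARY UPPER BOUND

### B.1 BENCHMARK CONVERSION

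Let $L(\lambda)=\max_{\pi\in\Pi}\{R(\pi)-\lambda C(\pi)\}$. The dual of (3) minimizes $\alpha+\lambda b$ over $\alpha,\lambda\ge0$ with $\alpha\ge L(\lambda)$. As (3) is feasible and bounded, strong duality gives

$$v=\min_{\lambda\ge0}\{\lambda b+L(\lambda)_+\}.\tag{B.1}$$

**Lemma B.1 (The two benchmarks).** $\mathrm{OPT}_{\rm HS}\le Tv+Hv/b$.

*Proof.* Let $\lambda$ attain (B.1), so that $\lambda\le v/b$. By backward induction, $L(\lambda)$ is the optimal value of the MDP with rewards $r-\lambda c$, even among history-dependent policies. Thus, under any strategy, $G_k^r-\lambda G_k^c$ has conditional mean at most $L(\lambda)_+$ in each attempted episode. The attempted episodes cost at most $B+H$ in total. Their expected reward is therefore at most $TL(\lambda)_++\lambda(B+H)=Tv+\lambda H$. ∎

### B.2 CONCENTRATION TOOLS AND THE CONFIDENCE EVENT

Let $M$ be a sum of $n$ martingale differences, each lying in a fixed interval of length one and having conditional variance at most $y$. For $t>0$, the inequalities of Hoeffding (1963) and Azuma (1967), and of Freedman (1975), give

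$$\mathbb P\big(M>\sqrt{nt/2}\big)\le e^{-t},\qquad \mathbb P\big(M>\sqrt{2nyt}+2t/3\big)\le e^{-t}.\tag{B.2}$$

Ville's inequality (1939) says that a nonnegative supermartingale starting at $1$ ever reaches $1/\varepsilon$ with probability at most $\varepsilon$.

Call episode $k$ *sound* if $p\in\mathcal P_k^{\rm J}$ and every row $i\ne0$, with $n=n_{k,i}$, satisfies

$$0\le r^+_{k,i}-r_i\le\sqrt{2\ell/(n\vee1)},\qquad c_i\in\mathsf{CI}_n(\hat c).$$

Soundness is determined by the history before episode $k$. Let $\mathcal E$ be the event that all attempted episodes are sound.

**Lemma B.2 (Confidence).** $\mathbb P(\mathcal E)\ge1-\varepsilon$.

*Proof.* Unvisited rows satisfy the conditions automatically. Fix a row $i$, a count $1\le n\le T$, and a $[0,1]$-valued observation with conditional mean $y$ at that row. Its centered values at the first $n$ visits, taken to be zero for visits that never occur, are martingale differences to which (B.2) applies.

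Use the first bound for rewards, with both signs and $t=\ell_{\rm H}$. Use it also for the indicator of each set $F$ of next states, with $t=\kappa_i$. This controls $\|\hat p-p_i\|_1=2\max_F(\hat p(F)-p_i(F))$. Use the second bound for costs and for indicators of single next states, with both signs and $t=\ell_{\rm B}$. The failure probabilities sum to at most

$$T\Big[2HSAe^{-\ell_{\rm H}}+2^S\sum_ie^{-\kappa_i}+6HS^2Ae^{-\ell_{\rm B}}\Big]=\frac\varepsilon{16}+\frac\varepsilon8+\frac\varepsilon2<\varepsilon.\qquad∎$$

### B.3 FORECASTS AND REALIZED TOTALS

Put

$$\varphi(t)=t-t^2,\qquad w_{k,i}=\frac{10\ell}{n_{k,i}\vee1}.$$

The next lemma shows that the curvature of $\varphi$ pays for replacing one plausible law by another.

**Lemma B.3 (Jensen's inequality across a confidence set).** *Let $n=n_{k,i}$ and $w=w_{k,i}$.*

*(a) If $y,y'\in\mathsf{CI}_n(z)$ and $|t|\le1$, then $t(y-y')\le t^2y+w$.*

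*(b) If $p',q'\in\mathcal P_{k,i}$ and $f$ maps states to $[0,1]$, then $p'\cdot\varphi(f)\le\varphi(q'\cdot f)+Sw$.*

*Proof.* (a) Assume $y\ne y'$. Put $d=|\sqrt y-\sqrt{y'}|$ and $\sigma=\sqrt y+\sqrt{y'}$. We claim that $2d^2\le w$. This is clear if $n=0$. Otherwise, with $a=\ell/n$, the definition of $\mathsf{CI}_n$ gives

$$d\sigma=|y-y'|\le\sqrt{2a}\,\sigma+4a/3.$$

Multiplying by $d/\sigma\le1$ yields $d^2\le\sqrt{2a}\,d+4a/3\le d^2/2+7a/3$, which proves the claim. Since $\sigma\le2\sqrt y+d$,

$$t(y-y')\le2|t|\sqrt y\,d+d^2\le t^2y+2d^2\le t^2y+w.$$

(b) Put $m=q'\cdot f$ and $t_s=(1-2m)(f(s)-m)$. Then $|t_s|\le|f(s)-m|\le1$, and

$$\varphi(f(s))-\varphi(m)=t_s-(f(s)-m)^2\le t_s-t_s^2.$$

Using $\sum_sq'(s)t_s=0$ and then (a),

$$p'\cdot\varphi(f)-\varphi(m)\le\sum_s\big[t_s(p'(s)-q'(s))-t_s^2p'(s)\big]\le Sw.\qquad∎$$

We now apply this inequality at each step of the observed trajectory.

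**Lemma B.4 (Forecast lemma).** *Fix $\eta>0$. Suppose each visit to a row $i$ yields an observation in $[0,1]$ with conditional mean $x_i$, where $x_0=0$. Let $G_k$ be the sum of the observations in episode $k$.*

*Before each attempted episode, choose from the past a kernel $\tilde q_k\in\mathcal P_k$ and numbers $\tilde x_{k,i}\in[0,1]$ with $\tilde x_{k,0}=0$. Assume that in sound episodes*

$$\eta(x_i-\tilde x_{k,i})\le\eta^2x_i+w_{k,i}\qquad\text{for all }i.\tag{B.3}$$

*Put $m_k=V(\pi_k,\tilde q_k,\tilde x_k)$. Then on $\mathcal E$, outside an event of probability at most $\varepsilon$,*

$$\sum_{k\le n}m_k\ge(1-4\eta H)\sum_{k\le n}G_k-\frac K\eta\qquad\text{for all }n\le N.\tag{B.4}$$

*Proof.* The claim is trivial if $4\eta H\ge1$. Assume $4\eta H<1$, and put $\theta=\eta(1-3\eta H)\in(0,\eta)$.

**One step.** Condition on the history before a sound attempted episode $k$, and drop the index $k$. Let $f_h=\eta V_h\in[0,\eta H]$, where $V_h$ are the values (2) of $(\pi,\tilde q,\tilde x)$. Write $s_h$, $i_h$ and $X_h$ for the state, row and observation at stage $h$. Define

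$$\Psi_h=1+\theta\sum_{j<h}X_j+\varphi(f_h(s_h))\ \ge1,\qquad h=0,\dots,H+1.$$

Fix $h\le H$, and let $i=i_h$ and $z=\tilde q_i\cdot f_{h+1}$. By (2), $f_h(s_h)=z+\eta\tilde x_i$. Hence

$$\varphi(f_h(s_h))-\varphi(z)=\eta\tilde x_i\big(1-f_h(s_h)-z\big)\ge(1-2\eta H)\,\eta\tilde x_i\ge\theta x_i-w_i.$$

The last step uses (B.3) and $(1-2\eta H)(1-\eta)\ge1-3\eta H$. Also, Lemma B.3(b) gives $p_i\cdot\varphi(f_{h+1})\le\varphi(z)+Sw_i$.

Let $\mathbb E_h$ denote expectation given everything before the outcome of stage $h$. The two inequalities combine to give

$$\mathbb E_h\Psi_{h+1}=\Psi_h+\theta x_i+p_i\cdot\varphi(f_{h+1})-\varphi(f_h(s_h))\le\Psi_h+2Sw_i\le\Psi_he^{2Sw_i},$$

where the last step uses $\Psi_h\ge1$. Dependence between $X_h$ and $s_{h+1}$ is harmless, since they enter $\Psi_{h+1}$ in separate summands.

**One episode.** It follows that $\Psi_h\exp(-2S\sum_{j<h}w_{i_j})$ is a supermartingale in $h$. At the start, $\Psi_0\le1+\eta m_k\le e^{\eta m_k}$. At the end, $\log(1+t)\ge t-t^2$ for $t\ge0$ and $G_k^2\le HG_k$ give

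$$\log\Psi_{H+1}=\log(1+\theta G_k)\ge(\theta-\eta^2H)G_k=\eta(1-4\eta H)G_k.$$

Therefore $e^{Y_k}$ has conditional mean at most one, where

$$Y_k=\eta(1-4\eta H)G_k-\eta m_k-2S\sum_{h=0}^Hw_{k,i_{k,h}}.$$

**All episodes.** Set $Y_k=0$ if episode $k$ is unattempted or unsound. Both conditions are determined before the episode, so $\exp(\sum_{k\le n}Y_k)$ is a supermartingale. By Ville's inequality, with probability at least $1-\varepsilon$, we have $\sum_{k\le n}Y_k\le\log(1/\varepsilon)$ for every $n$.

On every path, the successive visits to one row have counts $0,1,2,\dots$. Their weights $w$ thus sum to at most $10\ell(2+\log T)\le10\ell^2$. There are at most $2HSA$ rows, so

$$2S\sum_{k\le N}\sum_{h=0}^Hw_{k,i_{k,h}}+\log(1/\varepsilon)\le40HS^2A\ell^2+\ell\le K.$$

On $\mathcal E$, rearranging and dividing by $\eta$ gives (B.4). ∎

**Corollary B.5 (Reward and cost forecasts).** *With probability at least $1-3\varepsilon$, the event $\mathcal E$ holds together with both of the following.*

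*(a) For all $n\le N$, $\ \sum_{k\le n}(\overline R_k-G_k^r)\le6H\sqrt{KT}$.*

*(b) If the budget is crossed, then $\sum_{k\le N}\underline C_k\ge B-5\sqrt{HKB}$.*

*Proof.* We use Lemma B.2 once and Lemma B.4 twice.

(a) Take $\eta=\sqrt{K/T}/H$ and $\tilde q_k=q_k$. On rows $i\ne0$, observe one minus the reward and set $\tilde x_{k,i}=\min\{1,\,1-r^+_{k,i}+\eta\}$. Condition (B.3) is clear if $\tilde x_{k,i}=1$. Otherwise, soundness gives

$$\eta(x_i-\tilde x_{k,i})=\eta(r^+_{k,i}-r_i)-\eta^2\le(r^+_{k,i}-r_i)^2/4\le w_{k,i}.$$

Here $G_k=H-G_k^r\le H$ and $m_k\le H-\overline R_k+\eta H$. So (B.4) bounds the sum in (a) by $5\eta H^2T+K/\eta=6H\sqrt{KT}$.

(b) Take $\eta=\sqrt{K/(HB)}$. If $4\eta H\ge1$, then $B\le4\sqrt{HKB}$ and there is nothing to prove. Otherwise, observe the cost, set $\tilde x_k=c_k^-$, and let $\tilde q_k$ attain (4). Then $m_k=\underline C_k$, and (B.3) is Lemma B.3(a) with $t=\eta$. If the budget is crossed, then $\sum_{k\le N}G_k^c>B$, and (B.4) gives

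$$\sum_{k\le N}\underline C_k\ge(1-4\eta H)B-K/\eta=B-5\sqrt{HKB}.\qquad∎$$

### B.4 COMPARATOR AND MULTIPLIER

The rest of the proof is deterministic.

**Lemma B.6 (Gradient descent with approximate projection).** *On $\mathcal E$, for every $n\le N$ and $u\in[0,v/b]$,*

$$\sum_{k\le n}\overline R_k\ge nv+u\sum_{k\le n}(\underline C_k-b)-\frac{Uu^2}2-\frac H{2U}\sum_{k\le n}(\underline C_k+2b).\tag{B.5}$$

*Proof.* In a sound episode, $p\in\mathcal P_k^{\rm J}$, $r_k^+\ge r$ and $c_k^-\le c$. Hence $J_k(\lambda)\ge L(\lambda)$, and (B.1) gives

$$v\le\lambda b+J_k(\lambda)_+\qquad\text{for all }\lambda\ge0.$$

In particular, every price rejected by the inner loop is at least $v/b$. At the accepted price $J_k(\lambda_k)\ge0$, so (A.1) gives

$$\overline R_k\ge v+\lambda_kg_k,\qquad\text{where }g_k=\underline C_k-b.\tag{B.6}$$

Put $\lambda_1'=0$ and $\lambda'_{k+1}=(\lambda_k+g_k/U)_+$ for $k\le N$. The inner loop of episode $k$ starts at $\lambda'_k$ and ends at $\lambda_k$. If it runs at all, its last rejected price is at least $u$, so $u-b/U\le\lambda_k\le\lambda_k'$. Whether or not it runs,

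$$(\lambda_k-u)^2\le(\lambda'_k-u)^2+b^2/U^2.$$

Taking a positive part cannot increase the distance to $u\ge0$. Therefore

$$(\lambda'_{k+1}-u)^2\le\Big(\lambda_k-u+\frac{g_k}U\Big)^2\le(\lambda'_k-u)^2+\frac{2(\lambda_k-u)g_k}{U}+\frac{g_k^2+b^2}{U^2}.$$

Summing over $k\le n$ and multiplying by $U/2$ gives

$$\sum_{k\le n}\lambda_kg_k\ge u\sum_{k\le n}g_k-\frac{Uu^2}2-\frac1{2U}\sum_{k\le n}(g_k^2+b^2).$$

Now use (B.6) and $g_k^2+b^2\le\underline C_k^2+2b^2\le H(\underline C_k+2b)$. ∎

### B.5 PROOF OF THE UPPER BOUND

*Proof of Theorem 5.1.* Work on the event of Corollary B.5, which has probability at least $1-3\delta/8$. Let $n$ be the first index with $\sum_{k\le n}\underline C_k\ge B$, or $n=N$ if there is none. Then $\sum_{k\le n}\underline C_k\le B+H$. For every $u\in[0,v/b]$, the two terms subtracted in (B.5) therefore total at most

$$D=\frac{Uv^2}{2b^2}+\frac{H(3B+H)}{2U}.$$

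If $n=T$, taking $u=0$ gives $\sum_{k\le n}\overline R_k\ge Tv-D$.

If $n<T$, then either forecast spending has reached $B$, or $n=N<T$ and the budget was crossed. In both cases $\sum_{k\le n}\underline C_k\ge B-5\sqrt{HKB}$, using Corollary B.5(b) in the second. Taking $u=v/b$ gives

$$\sum_{k\le n}\overline R_k\ge\frac vb\sum_{k\le n}\underline C_k-D\ge Tv-5v\sqrt{\frac{HKT}b}-D.$$

Rewards are nonnegative and at most one episode is forfeited, so $\mathsf{Rew}_T\ge\sum_{k\le n}G_k^r-H$. Corollary B.5(a) and Lemma B.1 now give

$$\max\{\mathrm{Reg}_{\rm LP},\mathrm{Reg}_{\rm HS}\}\le6H\sqrt{KT}+5v\sqrt{\frac{HKT}b}+D+H+\frac{Hv}b.$$

So far, any fixed $U>0$ was allowed. The prescribed value satisfies $H^2U^2/b^2\ge2HB+2H^2$ and $U\ge2b$. Since $v,b\le H$,

$$\frac{Uv^2}{2b^2}\le\frac{H^2U}{2b^2},\qquad\frac{H(3B+H)}{2U}\le\frac{3H^2U}{4b^2},\qquad H+\frac{Hv}b\le\frac{2H^2}b\le\frac{H^2U}{b^2}.$$

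These three bounds sum to less than $3H^2U/b^2$, which proves (6). ∎
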